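# Class-Weight Tuning: Games and Hardness for Robust Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of choosing class weights for a trained scorer so as to minimize a robust class-weighted zero-one risk. First, we show that for the worst class risk this problem is polynomial-time equivalent to solving mean-payoff games. It therefore has an exact min–max formula, and it takes polynomial time for scores of bounded range and precision, although the same problem for the average risk is NP-hard. Next, we consider label conditional value at risk (LCVaR) and its heterogeneous version. When the risk averages over the worst $r$ classes, about $n^{r-1}$ games suffice for $n$ examples, and the strong exponential time hypothesis rules out time $n^{r-1-\delta}$. Finally, we show that approximation fails once $r$ grows. In particular, for every $\varepsilon>0$ and every sufficiently small level, it is NP-hard to distinguish an optimal LCVaR of at most $\varepsilon$ from an optimal LCVaR of exactly one.

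## 1 Introduction

A classifier with good average accuracy may still fail on some of its classes. A cheap repair is to keep the estimated class probabilities $\hat\eta_i$, choose a weight $q_i$ for each class, and predict $\arg\max_i q_i\hat\eta_i(x)$. With two classes, this amounts to moving a threshold. With many classes, raising one weight can cause errors in all the other classes, and the weights must be chosen jointly.

Xu, Dan, Khim and Ravikumar (2020) analyze weighted plug-in classifiers for two classes and show that weights suited to one weighted risk incur irreducible error under another. This leads them to robust risks, which take a supremum over a set of weightings. Their main examples are label conditional value at risk (LCVaR) and label heterogeneous conditional value at risk (LHCVaR). They train with a convex surrogate and evaluate by the zero-one risk of the worst class.

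In this paper, we put their two objects together and ask: *can one compute the plug-in weights that minimize a robust zero-one risk?* There is reason to expect a negative answer. Optimal reweighting is NP-hard for a single fixed cost (Bourke et al., 2008), and the usual approach to a robust problem solves a sequence of fixed-cost problems.

It turns out that the most robust risk is the easiest one. Minimizing the worst class risk is equivalent to solving a mean-payoff game. This needs no assumption on the quality of the scores, and the solution is a single weight vector.

We then show that the difficulty comes from averaging. If the risk averages over the worst $r$ classes, the exponent of the running time is governed by $r$ rather than by the number of classes. If $r$ tends to infinity, however slowly, approximation within a factor below two becomes hard. If $r$ is a power of the number of classes, it is hard to achieve any risk below the trivial value of one, even when the optimum is close to zero.

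Section 2 defines the problem. Section 3 treats the worst class risk, and Section 4 treats LCVaR and LHCVaR. Section 5 discusses what remains open. All proofs are in the appendices.

### 1.1 Further Related Work

The closest work is that of Bourke et al. (2008), who prove that reweighting for a given cost matrix is NP-complete and solve it in polynomial time for a constant number of classes. Weights are otherwise chosen by greedy search (Lachiche and Flach, 2003) or from class frequencies (Menon et al., 2021). Wang et al. (2022) use reweighting for worst class accuracy as a baseline. For per-class error constraints, Tian and Feng (2021) give Lagrangian algorithms whose guarantees rely on strong duality and accurate probability estimates. We know of no earlier exact method for a robust risk with arbitrary scores that avoids exponential dependence on the number of classes. Oracle-based robust methods return mixtures of classifiers (Chen et al., 2017), which can be hard to derandomize (Larsen et al., 2024).

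The equivalence between mean-payoff games and systems of inequalities built from minima, maxima and shifts is well known (Möhring et al., 2004; Akian et al., 2012). Section 3 rests on the observation that a per-class error budget is such an inequality. Our lower bounds start from known hard problems, stated in Appendix D. The decoding of a family with few disjoint members by a small hitting set follows Dinur et al. (2005).

## 2 Preliminaries

### 2.1 Weighted Plug-in Classification

An instance consists of $n$ examples and $k\ge2$ classes. Example $a$ has a label $y_a\in[k]$ and integer scores $s_{a1},\dots,s_{ak}$, written in binary. Rational scores reduce to this case by scaling. Class $i$ has $n_i\ge1$ examples, and $p_i=n_i/n$. The instance is *balanced* if all the $n_i$ are equal.

We work on the logarithmic scale, so a weight vector $w\in\mathbb R^k$ predicts $\arg\max_j(s_{aj}+w_j)$. Define the *deficit* $d_{aj}=s_{aj}-s_{ay_a}$. Example $a$ is correct under $w$ if
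$$w_{y_a}-w_j>d_{aj}\qquad\text{for all }j\ne y_a. \tag{1}$$
Thus ties count as errors. Breaking ties by a fixed priority gives the same optimal values, since a small perturbation of $w$ implements that priority. Let $R_i(w)$ be the fraction of the examples of class $i$ that are not correct.

### 2.2 Robust Risks

Given $\alpha_1,\dots,\alpha_k\in(0,1]$, define the *caps* $c_i=p_i/\alpha_i$. The risk of Xu et al. (2020) can be written as
$$\mathrm{LHCVaR}_\alpha(w)=\max\Big\{\sum_i v_iR_i(w):\ 0\le v_i\le c_i,\ \sum_i v_i=1\Big\}.$$
LCVaR is the case in which all the $\alpha_i$ are equal. *Tuning* means minimizing the risk over $w\in\mathbb R^k$.

**Definition 1.** The *tail size* is the least $r$ such that every $r$ of the caps sum to at least one.

Tail size one gives the worst class risk $\max_iR_i(w)$. This includes the choice $\alpha_i=cp_i$ with $c\le1$, which is the default in the experiments of Xu et al. On a balanced instance, LCVaR at level $\alpha=r/k$ has tail size $r$ and equals the mean of the $r$ largest class risks. We denote it by $L_r(w)$ and write $L_r^*=\min_wL_r(w)$.

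### 2.3 Mean-Payoff Games

A mean-payoff game is a finite directed graph with integer edge weights. Every vertex has an outgoing edge and belongs to one of two players, Max and Min. A token moves forever, each move being chosen by the owner of the current vertex, and Min pays Max the long-run average weight. To *solve* the game is to find the value of every vertex and optimal positional strategies.

## 3 Tuning for Worst Class Risk

In this section, we determine the complexity of worst class tuning and derive a dual formula for it. The basic task is the following.

**Definition 2.** In the *budget problem*, we are given an instance and integers $0\le e_i\le n_i$. We must find weights that make at most $e_i$ errors on each class $i$, or report that there are none.

**Theorem 1.** *The following problems are polynomial-time equivalent:*

1. *tuning for the worst class risk;*
2. *the budget problem;*
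3. *solving mean-payoff games.*

*Each budget problem requires one game with $O(n^2)$ vertices and edges. The equivalence persists when every class has two examples.*

A budget allows us to choose which examples to give up, and such choices usually make a problem hard. Here, however, all examples of class $i$ impose lower bounds on the same variable $w_i$. The budget therefore says that $w_i$ exceeds an order statistic of those bounds, and an order statistic is built from minima and maxima.

Any algorithm for the games now applies to tuning. A recent preprint (OpenAI, 2026) solves games of input length $L$ in time $2^{O(\log^2L)}$, and a later one (arXiv:2612.09645) announces strongly polynomial bounds. None of our proofs depends on these preprints. For scores of moderate size, the value iteration of Brim et al. (2011) is enough. In our setting, it repeatedly raises the weight of a class that is over budget.

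**Proposition 1.** *Let $B=\max\{1,\max_{a,j}|d_{aj}|\}$. The budget problem can be solved with $O(k^3B)$ weight updates, each using $O(nk)$ arithmetic operations.*

Next, we turn to duality. Exchanging the minimum over $w$ with the maximum over weightings fails badly for the zero-one loss. Give each class $i$ one example, with score one for classes $i$ and $i+1$ modulo $k$ and score zero elsewhere. Every $w$ fails on some class, so the worst class risk is one. But we may choose a single class on which to fail, so every fixed weighted risk can be made at most $1/k$. The correct dual object is combinatorial.

**Definition 3.** An *obstruction* is a nonempty set $A$ of examples, with a rival class $j(a)\ne y_a$ for each $a\in A$, such that:

- every rival is the label of some example in $A$;
- every cycle formed by the edges $y_a\to j(a)$ has total deficit $\sum d_{a,j(a)}\ge0$.

Its *density* is the minimum, over the labels $i$ occurring in $A$, of the fraction of class $i$ that lies in $A$.

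**Corollary 1.** *The optimal worst class risk equals the largest density of an obstruction, or zero if there is no obstruction.*

An obstruction can be checked by a shortest path computation, so optimality always has a short certificate.

Finally, one might expect that allowing a random choice of weights would simplify the problem, since the objective becomes convex. The opposite happens.

**Proposition 2.** *For every $\delta>0$, it is NP-hard to approximate*
$$\max_\mu\min_i\ \mathbb E_{w\sim\mu}[1-R_i(w)]$$
*within a factor $k^{1-\delta}$, where $\mu$ ranges over distributions on weights. This holds with scores in $\{0,1\}$.*

## 4 Tuning for LCVaR and LHCVaR

In this section, we let the tail size exceed one. We first give an exact algorithm with a nearly matching lower bound, and we then consider approximation.

All the lower bounds use balanced instances with scores in $\{0,1\}$. On these instances, Proposition 1 and binary search minimize the worst class risk in polynomial time. Whenever $r$ is a function of $k$, we assume that it is computable in time polynomial in $k$.

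### 4.1 Small Tails

**Theorem 2.** *LHCVaR with tail size $r$ can be minimized exactly by solving $O((n+1)^{r-1}\log n)$ budget problems, with polynomial additional work for each.*

For bounded scores and fixed $r$, the running time is $n^{r+O(1)}$, whatever the number of classes. This dependence on $r$ is essentially optimal.

**Theorem 3.** *The following hold with two examples per class.*

*(a) Assume the strong exponential time hypothesis. For fixed $r\ge4$ and $\delta>0$, no algorithm decides whether $L_r^*<1$ in time $O(n^{r-1-\delta})$.*

*(b) Assume $\mathrm{FPT}\ne\mathrm W[1]$. Let $r=r(k)\le\sqrt k$ be nondecreasing and unbounded. For fixed $\varepsilon\in(0,1/2)$, no polynomial-time algorithm distinguishes $L_r^*\le1/2+\varepsilon$ from $L_r^*=1$.*

### 4.2 Large Tails

For larger tails, the gap widens to almost the whole unit interval.

**Theorem 4.**

*(a) For every $\varepsilon\in(0,1)$, there is an $\alpha_0>0$ with the following property. If $\gamma>0$ and $k^\gamma\le r(k)\le\alpha_0k$ for all large $k$, then it is NP-hard to distinguish $L_r^*\le\varepsilon$ from $L_r^*=1$. This holds with $O(1/\varepsilon)$ examples per class.*

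*(b) Fix $\gamma\in(0,1)$ and let $r=\lceil k^\gamma\rceil$. There is a constant $C$ such that, unless NP has quasipolynomial-time algorithms, no quasipolynomial-time algorithm distinguishes*
$$L_r^*\le C\sqrt{\frac{\log\log k}{\log k}}\qquad\text{from}\qquad L_r^*=1.$$

The equality $L_r(w)=1$ means that $w$ misclassifies every example of $r$ different classes. So even when nearly perfect weights exist, it is hard to find weights that avoid this outcome. Part (a) covers every fixed level $\alpha\le\alpha_0$.

The nearest earlier bound concerns directed feedback vertex set, which can be encoded with one example per class. Through that encoding, a theorem of Svensson (2013) yields constant gaps like those of part (a) from the hardness of unique games. Our proof needs only the PCP theorem and parallel repetition, and it also gives the growing gap of part (b).

The reduction uses the fact that LCVaR is small when every class makes a few errors. A class with $t$ examples is made to discard one of $t$ candidate labels of a label cover instance. The intended solution errs on at most one of these examples. On the other hand, any solution that gets even one example right must commit to a label to discard. Repeating this step leaves a list of $t-1$ labels, which can be decoded.

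## 5 Discussion

The cost of tuning class weights depends on how many classes the risk averages over. The worst class risk is exactly as hard as mean-payoff games, each further class in the tail costs about a factor of $n$, and for large tails no nontrivial guarantee is possible.

Two questions remain open. For slowly growing $r$, we exclude only approximation factors below two. For $r=k^\gamma$, there is a wide gap between Theorem 4(b) and the factor $r$ obtained by minimizing the worst class risk instead. Also, our lower bounds concern arbitrary scores and algorithms that output weights. They leave room for methods that assume accurate probability estimates or that retrain the scorer.

## References

- M. Akian, S. Gaubert and A. Guterman. Tropical polyhedra are equivalent to mean payoff games. *Int. J. Algebra Comput.*, 2012.
- S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
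- C. Bourke, K. Deng, S. Scott, R. Schapire and N. V. Vinodchandran. On reoptimizing multi-class classifiers. *Machine Learning*, 2008.
- L. Brim, J. Chaloupka, L. Doyen, R. Gentilini and J.-F. Raskin. Faster algorithms for mean-payoff games. *Formal Methods Syst. Des.*, 2011.
- R. Chen, B. Lucier, Y. Singer and V. Syrgkanis. Robust optimization for non-convex objectives. *NeurIPS*, 2017.
- Y. Chen and B. Lin. The constant inapproximability of the parameterized dominating set problem. *SIAM J. Comput.*, 2019.
- I. Dinur, V. Guruswami, S. Khot and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 2005.
- A. Ehrenfeucht and J. Mycielski. Positional strategies for mean payoff games. *Int. J. Game Theory*, 1979.
- *Explicit strongly polynomial bounds for mean-payoff and parity games.* arXiv:2612.09645, 2026.
- Karthik C. S., B. Laekhanukit and P. Manurangsi. On the parameterized complexity of approximating dominating set. *J. ACM*, 2019.
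- N. Lachiche and P. Flach. Improving accuracy and cost of two-class and multi-class probabilistic classifiers using ROC curves. *ICML*, 2003.
- K. G. Larsen, O. Montasser and N. Zhivotovskiy. Derandomizing multi-distribution learning. *NeurIPS*, 2024.
- L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.*, 1975.
- A. K. Menon, S. Jayasumana, A. S. Rawat, H. Jain, A. Veit and S. Kumar. Long-tail learning via logit adjustment. *ICLR*, 2021.
- R. Möhring, M. Skutella and F. Stork. Scheduling with AND/OR precedence constraints. *SIAM J. Comput.*, 2004.
- OpenAI. Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math, 2026.
- M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.
- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- O. Svensson. Hardness of vertex deletion and project scheduling. *Theory of Computing*, 2013.
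- Y. Tian and Y. Feng. Neyman-Pearson multi-class classification via cost-sensitive learning. arXiv:2111.04597, 2021.
- S. Wang, H. Narasimhan, Y. Zhou, S. Hooker, M. Lukasik and A. K. Menon. Robust distillation for worst-class performance. arXiv:2206.06479, 2022.
- Z. Xu, C. Dan, J. Khim and P. Ravikumar. Class-weighted classification: trade-offs and robust approaches. arXiv:2005.12914, 2020.
- D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 2007.
- U. Zwick and M. Paterson. The complexity of mean payoff games on graphs. *Theoret. Comput. Sci.*, 1996.

## Appendix A. Organization

Appendix B proves the results of Section 3, and Appendix C proves those of Section 4. The published results that we use are stated as Lemmas 5–8 in Appendix D.

## Appendix B. Worst Class Risk Proofs

We begin by replacing real weights with integers. Let $B$ be as in Proposition 1, and put
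$$D_{aj}=kd_{aj}+1,\qquad H=(k-1)(kB+1).$$

**Lemma 1.** *For a set $A$ of examples, the following are equivalent.*

1. *Some $w$ is correct on all of $A$.*
2. *In the multigraph on $[k]$ with an edge $y_a\to j$ of weight $d_{aj}$ for each $a\in A$ and $j\ne y_a$, every simple cycle has negative weight.*
3. *Some $u\in\{0,\dots,H\}^k$ satisfies $u_{y_a}\ge u_j+D_{aj}$ for all $a\in A$ and $j\ne y_a$.*

*Proof.* Summing (1) around a cycle shows that the first statement implies the second.

Assume the second. A simple cycle has $d$-weight at most $-1$ and at most $k$ edges, so its $D$-weight is at most zero. Let $u_i$ be the largest $D$-weight of a walk starting at $i$, allowing the empty walk. This maximum is attained by a simple path, so $0\le u_i\le H$. Prepending an edge to a walk gives the required inequalities.

Finally, those inequalities imply that $w=u/k$ satisfies (1) on $A$. ∎

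Given budgets, let $T_i(u)$ be the $(e_i+1)$-th largest of the numbers
$$\max_{j\ne i}\,(u_j+D_{aj}),\qquad y_a=i,$$
with $T_i=-\infty$ if $e_i=n_i$. If $u\ge T(u)$ coordinatewise, then $u/k$ meets the budgets. Conversely, if some $w$ meets the budgets, Lemma 1 applied to its correct examples gives a solution of $u\ge T(u)$ in $\{0,\dots,H\}^k$.

*Proof of Proposition 1.* Start from $u=0$. While some class has $u_i<T_i(u)$, set $u_i\leftarrow T_i(u)$. If a coordinate exceeds $H$, stop and report that there is no solution. Otherwise, return $u/k$ when no update is possible.

Suppose that $u^*\in\{0,\dots,H\}^k$ satisfies $u^*\ge T(u^*)$. Since $T$ is monotone, the inequality $u\le u^*$ is preserved by every update. Hence a report of no solution is always right. Each update increases an integer coordinate, so there are at most $k(H+1)=O(k^3B)$ updates. Evaluating $T$ takes $O(nk)$ operations. ∎

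For the next proof, call a function $u$ on the vertices of a game a *potential* if the inequality
$$u_v\ge g+u_{v'},\qquad\text{for an edge }v\to v'\text{ of weight }g,$$
holds on every edge leaving a Max vertex and on at least one edge leaving each Min vertex. By the longest path argument of Lemma 1, a potential exists exactly when some positional strategy of Min leaves no positive cycle, and it can be computed from that strategy. By Lemma 5, this happens exactly when all values are at most zero.

*Proof of Theorem 1.* **Tuning reduces to budgets.** The optimum is one of at most $n+1$ numbers of the form $e/n_i$. Binary search over these numbers $\lambda$, with budgets $\lfloor\lambda n_i\rfloor$, finds it.

**Budgets reduce to a game.** Create a vertex for each class. For each example $a$, create a Max vertex with an edge of weight $D_{aj}$ to each class $j\ne y_a$.

For each class $i$, take a sorting network with $O(n_i^2)$ comparators whose inputs are the example vertices of that class. Represent the larger output of a comparator by a Max vertex and the smaller by a Min vertex, each with zero-weight edges to the two inputs. Give class vertex $i$ a single zero-weight edge to the $(e_i+1)$-th largest output. If $e_i=n_i$, give it a zero-weight loop instead. Since $k\le n$, the game has $O(n^2)$ vertices and edges.

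By monotonicity of the networks, the restriction of a potential to the class vertices satisfies $u\ge T(u)$. Conversely, a solution of $u\ge T(u)$ extends to a potential by evaluating the example vertices and the networks. Solving the game therefore solves the budget problem.

**Games reduce to tuning.** By Lemma 5, it suffices to decide whether a given vertex $v_0$ has value at most zero. We first turn this into the existence of a potential.

Let the game have $N$ vertices and weights of absolute value at most $G$. For each vertex $v$, add a Min vertex $\bar v$ and redirect all edges entering $v$ to $\bar v$. Give $\bar v$ a zero-weight edge to $v$ and a *restart* edge of weight $NG+1$ to $v_0$.

Suppose that $v_0$ has value at most zero, and let $Z$ be the set of vertices reachable from $v_0$ under an optimal positional strategy of Min. Extend this strategy by restarting at $\bar v$ exactly when $v\notin Z$. Every remaining cycle corresponds to a cycle within $Z$, so none is positive.

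Conversely, suppose that a positional strategy of Min leaves no positive cycle in the new game. No restart edge is reachable from $v_0$, since a shortest path to one, followed by that edge, would be a positive cycle. The same strategy then shows that $v_0$ has value at most zero in the original game.

Next, subdivide loops, replace vertices of large out-degree by binary trees with the same owner, and double single outgoing edges. Splitting the weights in the obvious way, these steps preserve the existence of a potential. We obtain a loopless game with $k$ vertices, each of out-degree two. For an edge weight $g$, write $g'=(k+1)g-1$, and let $K=1+k\max|g'|$.

Make one class for each vertex $v$. An example of class $v$ *lists* some edges leaving $v$. It has score $0$ for $v$, score $g'$ for the head of each listed edge, and score $-K$ for all other classes. If two listed edges have the same head, use the larger score. A Min vertex gets two examples, one listing each of its edges. A Max vertex gets two identical examples listing both edges.

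The worst class risk is at most $1/2$ exactly when one example from each class is correct, and a choice of one example per class is a positional strategy of Min. Apply Lemma 1 to such a choice. A simple cycle using a deficit of $-K$ is negative. Any other simple cycle, with $\ell\le k$ edges and game weight $S$, has total deficit $(k+1)S-\ell$. This is negative exactly when $S\le0$. Hence the optimal worst class risk is at most $1/2$ exactly when a potential exists. ∎

*Proof of Corollary 1.* Let $A$ be an obstruction. Suppose that $w$ is correct on an example of $A$ from each class occurring in $A$. Following the rivals of these examples produces a cycle, which has negative total deficit by (1). This is a contradiction. So $w$ misses all the examples that $A$ takes from some class, and its worst class risk is at least the density of $A$.

Now let the optimum be $\lambda>0$. The budgets $e_i=\lceil\lambda n_i\rceil-1<n_i$ cannot be met, so the associated game has a vertex of positive value. By Lemma 5, Max has a positional strategy under which all cycles reachable from that vertex are positive. Every play visits a class vertex, so we may start from a class vertex. Let $A$ be the set of reachable examples, and let $j(a)$ be the move of Max at $a$.

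For a reachable class $i$, feed its network the value one at the reachable examples and zero at the others. A reachable Max vertex has a reachable successor, and both successors of a reachable Min vertex are reachable. By induction, every reachable vertex of the network evaluates to one. Hence $A$ contains at least $e_i+1\ge\lambda n_i$ examples of class $i$. In particular, every rival occurs as a label in $A$.

A simple cycle of $\ell\le k$ edges $y_a\to j(a)$ gives a reachable cycle of the game. Its total deficit $S$ therefore satisfies $kS+\ell>0$, and so $S\ge0$. Thus $A$ is an obstruction of density at least $\lambda$. ∎

*Proof of Proposition 2.* Given a graph on $[k]$, give class $i$ one example, with score one for $i$ and its neighbors and zero elsewhere. Two adjacent classes cannot both be correct. Conversely, for an independent set $I$, the weights $\frac12\mathbf 1_I$ are correct on all of $I$.

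The quantity in the proposition is therefore the largest $\theta$ for which a random independent set can contain every vertex with probability at least $\theta$. This is the reciprocal of the fractional chromatic number, and Lemma 6 applies. ∎

## Appendix C. LCVaR and LHCVaR Proofs

### C.1 The Algorithm

*Proof of Theorem 2.* Enumerate all sets $S$ of at most $r-1$ classes, together with budgets $1\le e_i\le n_i$ for $i\in S$. There are $n$ pairs $(i,e_i)$, so there are at most $(n+1)^{r-1}$ choices. For each choice, use binary search to find the least $\lambda\in[0,1]$, if there is one, for which these budgets can be met together with the budgets $\lfloor\lambda n_i\rfloor$ outside $S$. Among all the weights found, return those with the smallest LHCVaR.

Let $w^*$ be optimal, and let $\lambda^*$ be its $r$-th largest class risk. The maximum defining LHCVaR is attained by filling the caps in decreasing order of risk, and this uses only the first $r$ classes. Replacing each $R_i(w^*)$ by $\max\{R_i(w^*),\lambda^*\}$ therefore leaves the value unchanged.

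One enumerated choice is $S=\{i:R_i(w^*)>\lambda^*\}$ with $e_i=n_iR_i(w^*)$. For this choice the search finds $\lambda\le\lambda^*$, and its weights satisfy $R_i(w)\le\max\{R_i(w^*),\lambda^*\}$ for every $i$. Since LHCVaR is monotone in the class risks, $w$ is optimal. ∎

### C.2 From Circuits to Instances

Both lower bounds use the same construction. A *circuit* is an ordered list of nodes, each of which is a *source* or a *gate*. Every gate has exactly $m$ *tests*, possibly repeated, and each test is a set of earlier nodes. The last node is a gate $o$, called the *output*. Every node has a positive integer *multiplicity*.

The instance of a circuit has as many classes for each node as its multiplicity. We call these classes the *copies* of the node. We may also add *padding* classes. Every class has $m$ examples, each of which has score one for its own class. The other scores are zero, with two exceptions.

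- A copy of a gate has one example for each test. That example also has score one for all copies of all nodes in the test.
- The examples of a copy of a source also have score one for all copies of $o$.

Call a node *dead* under $w$ if all its copies have risk one.

**Lemma 2.**

*(a) Let $Z$ be a set of nodes containing $o$. There are weights under which padding classes and copies of nodes outside $Z$ have risk zero, while each copy of a gate in $Z$ has risk at most the fraction of its tests that are not contained in $Z$.*

*(b) For any weights, there is a set $Z$ containing $o$ such that every source in $Z$ is dead, and every gate in $Z$ is dead or has a test contained in $Z$.*

*Proof.* (a) List the nodes of $Z$ first and the other nodes afterwards, keeping the circuit order within each group. Assign strictly increasing weights in $(0,1)$ along this list, with equal weights for copies of the same node. Give padding classes weight $1/2$. A class with score zero then never beats or ties one with score one. A source outside $Z$ outweighs $o$. A gate outside $Z$ outweighs every node in its tests. A gate in $Z$ outweighs every node of each of its tests that is contained in $Z$.

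(b) Let $W_z$ be the largest weight of a copy of $z$, and put $Z=\{z:W_z\le W_o\}$. No copy of a source in $Z$ strictly outweighs all copies of $o$, so the source is dead. If a gate $z\in Z$ is not dead, some copy is correct on the example of some test. Every node $z'$ in that test has $W_{z'}<W_z\le W_o$, so the test is contained in $Z$. ∎

We also use two elementary facts. If $L_r(w)<1$, then fewer than $r$ classes have risk one. If all but $h$ classes have risk at most $\lambda$, then $L_r(w)\le\lambda+(1-\lambda)h/r$.

### C.3 Small Tails

Given a family of nonempty sets, build a circuit with $m=2$ as follows. Each element is a source of multiplicity $b$. For each set, take a binary tree whose leaves are the sources in that set. Each internal node is a gate whose two tests are the singletons of its children. Both tests of the output consist of all the roots. Every gate, including the output, has multiplicity $r$.

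**Lemma 3.** *If the family has a hitting set of size $h$, then $L_r^*\le\frac12+\frac{bh}{2r}$. If $L_r^*<1$, then it has a hitting set of size less than $r/b$.*

*Proof.* For the first claim, let $Z$ consist of the hitting set, its ancestors in the trees, and $o$. By Lemma 2(a), all but $bh$ classes have risk at most $1/2$.

For the second claim, take $w$ with $L_r(w)<1$. Then no gate is dead, and fewer than $r/b$ sources are dead. The set $Z$ of Lemma 2(b) contains every root and, by descending, a leaf of every tree. These leaves are dead sources, and they hit every set. ∎

*Proof of Theorem 3.* (a) We use the splitting argument of Pătraşcu and Williams (2010). Take a CNF formula with $\nu$ variables and polynomially many clauses, and split the variables into $r-1$ nearly equal blocks. The elements are the assignments to single blocks. For each block, form the set of its assignments. For each clause, form the set of block assignments that satisfy it. A hitting set of size at most $r-1$ exists exactly when the formula is satisfiable. By Lemma 3 with $b=1$, this is equivalent to $L_r^*<1$.

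The instance has $n\le2^{\nu/(r-1)}\mathrm{poly}(\nu)$ examples and can be written in time $2^{2\nu/(r-1)}\mathrm{poly}(\nu)$. Since $r\ge4$, the supposed algorithm would decide satisfiability in time $2^{(1-\delta')\nu}\mathrm{poly}(\nu)$, with $\delta'>0$ independent of the clause width. This contradicts the hypothesis.

(b) Let $C=\lceil1/\varepsilon\rceil$, and take an instance of Lemma 7 with $N$ vertices and parameter $h$. Put $k=9N^4$ and $r=r(k)$. If $r<Ch$, then $N$ is bounded by a computable function of $h$, and we use exhaustive search.

Otherwise, apply Lemma 3 to the closed neighborhoods of the graph, with $b=\lceil r/(Ch)\rceil\le2r/(Ch)$. The circuit has at most $3N^2$ nodes, each of multiplicity at most $r\le3N^2$, so we can pad the instance to exactly $k$ classes. A dominating set of size at most $h$ gives $L_r^*\le1/2+1/C$. If $L_r^*<1$, there is a dominating set of size less than $r/b\le Ch$. The supposed algorithm would therefore contradict Lemma 7. ∎

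### C.4 Large Tails

A *label cover* instance is a bipartite graph $(U,V,E)$ without isolated vertices, an alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge. A labeling $\sigma$ satisfies the edge $uv$ if $\pi_{uv}(\sigma_u)=\sigma_v$. The *value* is the largest fraction of edges satisfied by a labeling.

**Lemma 4.** *Let $t\ge2$ and $N\ge t$ be powers of two. Suppose we are given a label cover instance with $|\Sigma|=N$ and integers*
$$r\ge|E|N^{2t},\qquad k\ge17N^tr.$$
*In time polynomial in $k$, one can build an instance with $k$ classes, $t$ examples per class and scores in $\{0,1\}$ such that:*

1. *if the value is one, then $L_r^*\le5/t$;*
2. *if $L_r^*<1$, then the value is at least $1/(30t^{t+2})$.*

*Proof.* **Two families of sets.** Order $\Sigma$. Let $\mathcal A$ consist of $\Sigma$ and all sets obtained from it by repeatedly deleting one of the $t$ smallest remaining elements, for as long as at least $t$ remain. Each member consists of its $t-1$ smallest elements and a final segment of $\Sigma$. It is determined by those elements and its size, so $|\mathcal A|\le N^t$.

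Next, identify $\Sigma$ with the field of order $N$, and fix $\Omega\subseteq\Sigma$ of size $N/t$. For each of the $F=N^{2t}$ polynomials $\phi$ of degree less than $2t$, let $S_\phi=\phi^{-1}(\Omega)$. For uniformly random $\phi$, the events $\{x\in S_\phi\}$ have probability $1/t$ and are $2t$-wise independent.

**The circuit.** Let $b=\lceil r/(F|E|)\rceil$ and $\rho=bF|E|$, so that $r\le\rho\le2r$. We take $m=t$ and use the following nodes.

- For each $v\in V$ and each $\phi$, there is a source $(v,\phi)$ of multiplicity $2b\deg(v)$.
- For each $u\in U$ and $A\in\mathcal A$, there is a gate $(u,A)$ of multiplicity $6bF\deg(u)$. If $|A|\ge t$, its tests are the singletons $\{(u,A\setminus\{x\})\}$, where $x$ ranges over the $t$ smallest elements of $A$. If $|A|=t-1$, all its tests equal
$$\{(v,\phi):\ uv\in E,\ \pi_{uv}(A)\subseteq S_\phi\}.$$
- The output has multiplicity $r$, and all its tests equal $\{(u,\Sigma):u\in U\}$.

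The sources come first, followed by the gates in order of increasing $|A|$. The number of classes is at most $2\rho+6\rho N^t+r\le17N^tr$, and we pad to $k$.

**Completeness.** Let $\sigma$ satisfy every edge. Let $Z$ consist of the output, the gates $(u,A)$ with $\sigma_u\in A$, and the sources $(v,\phi)$ with $\sigma_v\in S_\phi$.

The tests of the output are contained in $Z$. For a gate $(u,A)\in Z$ with $|A|\ge t$, only a test that deletes $\sigma_u$ can leave $Z$. For a gate $(u,A)\in Z$ with $|A|=t-1$, every source $(v,\phi)$ in its test satisfies $\sigma_v\in\pi_{uv}(A)\subseteq S_\phi$ and so lies in $Z$.

By Lemma 2(a), there are weights under which every class has risk at most $1/t$, except for the copies of sources in $Z$. There are $2\rho/t\le4r/t$ such copies. Hence $L_r^*\le5/t$.

**Soundness.** Suppose that $L_r(w)<1$, and take $Z$ from Lemma 2(b). The dead nodes have total multiplicity less than $r\le\rho$. In particular, the output is not dead.

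Call $u\in U$ *spoiled* if one of its gates is dead. Call $v\in V$ *heavy* if more than $3F/4$ of its sources are dead. Counting multiplicities gives
$$6bF\sum_{u\text{ spoiled}}\deg(u)<\rho,\qquad \frac32\,bF\sum_{v\text{ heavy}}\deg(v)<\rho.$$
So fewer than $1/6$ of the edges meet a spoiled vertex, and fewer than $2/3$ meet a heavy vertex. More than $1/6$ of the edges meet neither, and we call these *good*.

Let $u$ be unspoiled. Since the output is not dead, $(u,\Sigma)\in Z$. Following tests contained in $Z$, we reach a gate $(u,A_u)\in Z$ with $|A_u|=t-1$, whose test is also contained in $Z$. Consequently,
$$(v,\phi)\text{ is dead whenever }uv\in E\text{ and }\pi_{uv}(A_u)\subseteq S_\phi. \tag{2}$$

Let $v$ be an endpoint of a good edge. Among the sets $\pi_{uv}(A_u)$, with $u$ an unspoiled neighbor of $v$, choose a maximal pairwise disjoint family. We claim that it has fewer than $5t^t$ members.

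Suppose not, and let $X$ count the members contained in $S_\phi$ for random $\phi$. The members are disjoint and have size less than $t$. Thus $X$ is a sum of pairwise independent indicators, each with mean at least $t^{-t}$. Chebyshev's inequality gives
$$\mathbb P(X=0)\le\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\frac1{\mathbb EX}\le\frac15.$$
By (2), at least $4/5$ of the sources of $v$ are dead. Then $v$ is heavy, a contradiction.

Let $J_v$ be the union of the family. Then $|J_v|\le5t^{t+1}$, and by maximality $J_v$ meets $\pi_{uv}(A_u)$ for every unspoiled neighbor $u$. Choose $\sigma_u$ uniformly from $A_u$ and $\sigma_v$ uniformly from $J_v$, all independently, and label the remaining vertices arbitrarily. Each good edge is satisfied with probability at least $1/(5t^{t+2})$. The value is therefore at least $1/(30t^{t+2})$. ∎

*Proof of Theorem 4.* Take a 3CNF formula of size $\nu$ and a power of two $t$. Apply Lemma 8 with $\ell=\Theta(t\log t)$, large enough that $N=8^\ell\ge t$ and $2^{-c_0\ell}<1/(30t^{t+2})$. For any $r$ and $k$ allowed by Lemma 4, a satisfiable formula gives $L_r^*\le5/t$, and an unsatisfiable formula gives $L_r^*=1$.

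(a) Let $t$ be the least power of two that is at least $5/\varepsilon$. Then $N$ is a constant, and $|E|$ is polynomial in $\nu$. Put $\alpha_0=1/(17N^t)$, and choose a sufficiently large $k$, polynomial in $\nu$, with $k^\gamma\ge|E|N^{2t}$. Both conditions of Lemma 4 hold for $r=r(k)$.

(b) Let $t$ be a power of two between $\log_2\nu$ and $2\log_2\nu$. Both $|E|N^{2t}$ and $17N^t$ are $2^{O(t^2\log t)}$. For a large enough constant $C'$ depending on $\gamma$, the conditions of Lemma 4 hold with
$$k=2^{\lceil C't^2\log t\rceil},\qquad r=\lceil k^\gamma\rceil.$$
This $k$ is quasipolynomial in $\nu$, and $5/t=O\big(\sqrt{\log\log k/\log k}\big)$. An algorithm that is quasipolynomial in the size of the instance would thus decide 3SAT in quasipolynomial time. ∎

## Appendix D. Standard Lemmas

**Lemma 5** (Ehrenfeucht and Mycielski, 1979; Zwick and Paterson, 1996). *In a mean-payoff game, both players have positional strategies that are optimal from every vertex. A vertex has value at most zero exactly when Min has a positional strategy under which no positive cycle is reachable from it. Otherwise, Max has a positional strategy under which every cycle reachable from it is positive. Solving games reduces in polynomial time to deciding whether a given vertex has value at most zero.*

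**Lemma 6** (Zuckerman, 2007; Lovász, 1975). *For every $\delta>0$, it is NP-hard to approximate the chromatic number $\chi$ of a $k$-vertex graph within a factor $k^{1-\delta}$. The same holds for the fractional chromatic number $\chi_f$, since $\chi_f\le\chi\le(1+\ln k)\chi_f$.*

**Lemma 7** (Chen and Lin, 2019; Karthik et al., 2019). *Assume $\mathrm{FPT}\ne\mathrm W[1]$, and fix $C\ge1$. There is no computable function $f$ and algorithm running in time $f(h)N^{O(1)}$ that distinguishes $N$-vertex graphs with a dominating set of size at most $h$ from those with no dominating set of size at most $Ch$.*

**Lemma 8** (Arora et al., 1998; Raz, 1998). *There is a constant $c_0>0$ with the following property. Given a 3CNF formula of size $\nu\ge2$ and an integer $\ell\ge1$, one can construct in time $\nu^{O(\ell)}$ a label cover instance with alphabet size $8^\ell$. Its value is one if the formula is satisfiable and at most $2^{-c_0\ell}$ otherwise.*
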